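# Sign of the Mutual Entropy-Production in Bipartite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual entropy-production (MEP) is the time irreversibility of a joint process minus that of its two marginals. For bipartite jump processes its rate is known to be non-negative in the short-time limit. We determine on which networks the MEP stays non-negative for all rates and observation times. The processes are stationary and finite, with bidirectional transitions, and trajectories record states only. For two coupled bits out of equilibrium the MEP is always positive, and we find the optimal trade-off between the two marginal irreversibilities. On every other connected network, either no cycle is visible to both components and the MEP is non-negative, or the MEP can approach minus the total entropy production.

## I. INTRODUCTION

Stochastic thermodynamics relates dissipation to the statistical arrow of time. The entropy production of a stationary Markov process is the relative entropy between its trajectories and their time reversals [1, 2]. When only part of the system is monitored, the relative entropy of the observed trajectories is a lower bound on the total [2, 3]. It is hard to evaluate, because the observed process has memory.

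Much has been learned about inference from such records. Monitoring one edge of a unicyclic network recovers the whole entropy production [4, 5]. Estimators exist for records that contain renewal events [6] and for records in which different transitions cannot be told apart [7]. Further bounds come from minimizing the dissipation over hidden models that fit the data [8–10]. These works consider one observer at a time.

A bipartite system $Z=(X,Y)$, whose components never jump together, has two natural observers. Diana and Esposito [11] compared them through the mutual entropy-production,
$$\Delta_{\rm i}S^M=\Delta_{\rm i}S_{XY}-\Delta_{\rm i}S_X-\Delta_{\rm i}S_Y .$$
They proved that its rate is non-negative in the short-time limit and evaluated it in some regimes of time-scale separation. Lynn *et al.* [12] obtained the short-time inequality for any number of components, and noted that it fails if simultaneous jumps are allowed. Zeng and Wang [13] studied the same combination in discrete time, assuming Markovian marginals. To our knowledge, its sign has not been examined with the full memory of both marginals retained. The question is whether two components that never jump together can nevertheless display the same irreversibility twice.

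In this paper we answer this question for stationary processes on finite connected networks with bidirectional transitions. Trajectories record states, and not the reservoirs that cause the jumps. Let $\sigma$ be the joint entropy production rate. Let $s_X$, $s_Y$ and $s^M$ be the marginal and mutual entropy productions per unit time, over a window of any length. For two bits with $\sigma>0$ we prove
$$s^M>0,\qquad \sigma\,s^M\ge 3\,s_Xs_Y ,$$
and the constant 3 is optimal. Both inequalities follow from a sharp bound on each marginal in terms of jump frequencies. We then classify all other networks. In particular, the square formed by two bits is the only network that has a cycle on which both components jump and a non-negative MEP for all rates. On any other network with such a cycle, $s^M/\sigma$ comes arbitrarily close to $-1$.

Section II defines the rates. Section III treats two bits and Section IV general networks. Section V applies the results to sensing models, and Section VI concludes.

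## II. ENTROPY PRODUCTION OF MARGINAL PROCESSES

A *network* $\Gamma$ is a finite connected simple graph whose vertices are distinct pairs $z=(x,y)$. Each edge changes only $x$ (an $X$-edge) or only $y$ (a $Y$-edge), and both kinds occur. The Markov process $Z$ has positive rates in both directions on every edge and starts from its stationary law $p$. The *flux* of a transition is its rate times the probability of its initial state. If $F_e$ and $G_e$ are the two fluxes on the edge $e$, then
$$\sigma=\sum_e\psi(F_e,G_e),\qquad \psi(F,G)\equiv(F-G)\ln\frac FG .\tag{1}$$
As in Ref. [11], $\sigma^{(2)}_X$ denotes the part of this sum due to the $Y$-edges, which are hidden from $X$, and $\sigma^{(2)}_Y$ the part due to the $X$-edges. Thus $\sigma^{(2)}_X+\sigma^{(2)}_Y=\sigma$. The *activities* $K_X$ and $K_Y$ are the mean numbers of jumps of $X$ and of $Y$ per unit time.

Let $\mathcal P$ be the law of $Z$ on $[0,t]$ and $\mathcal P^R$ the law of its time reversal. Their relative entropy is $\mathcal D(\mathcal P\|\mathcal P^R)=\sigma t$. We define
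$$s_X(t)\equiv\frac{\Delta_{\rm i}S_X(t)}t=\frac{\mathcal D(\mathcal P_X\|\mathcal P_X^R)}t,\qquad s^M(t)\equiv\sigma-s_X(t)-s_Y(t),\tag{2}$$
with $s_Y$ defined like $s_X$. We use four standard properties of relative entropy: data processing, the chain rule, lower semicontinuity under weak convergence, and its representation as a supremum over finite sets of observation times. Data processing gives $0\le s_X,s_Y\le\sigma$, so that $s^M\ge-\sigma$.

To control long times, let
$$M\equiv\max_{z,z'}\frac{\Pr(Z_0=z,\,Z_1=z')}{p(z)p(z')}\le\frac1{\min_z p(z)} .$$
This constant is the same for the reversed process. Take $n$ windows of length $T$ separated by gaps of length one. By the Markov property, the joint law of the $n$ pieces of $Z$ under $\mathcal P^R$ is at most $M^{n-1}$ times the product of their laws. The same then holds for the pieces of $X$. Relative entropy with respect to a product measure is superadditive, so
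$$\Delta_{\rm i}S_X\big(n(T+1)\big)\ge n\,\Delta_{\rm i}S_X(T)-(n-1)\ln M .$$
The function $\Delta_{\rm i}S_X$ is non-decreasing. Letting $n\to\infty$ and then $T\to\infty$ shows that $s_X(\infty)\equiv\lim_{t\to\infty}s_X(t)$ exists, and that
$$s_X(\infty)\ge\frac{T\,s_X(T)-\ln M}{T+1}\qquad\text{for every }T>0.\tag{3}$$
The limits $s^M(0^+)$ and $s^M(\infty)$ are the short- and long-time MEP rates of Ref. [11].

## III. MUTUAL ENTROPY-PRODUCTION OF TWO BITS

The *square* has the states ${\rm A}=(0,0)$, ${\rm B}=(1,0)$, ${\rm C}=(1,1)$, ${\rm D}=(0,1)$ and all four edges. In the state $(x,y)$, $X$ flips at rate $a_{xy}$ and $Y$ at rate $b_{xy}$. We write
$$R_{xy}\equiv a_{xy}+b_{xy},\qquad c_y\equiv a_{0y}a_{1y}.$$

If $\sigma=0$, all the quantities in (2) vanish, so we assume $\sigma>0$. Relabeling first $y$ and then $x$, we arrange that $c_0\ge c_1$ and that the current $J>0$ flows along ABCDA. We number the edges AB, BC, CD, DA from 1 to 4. Edge $i$ has flux $F_i$ along the current, flux $G_i=F_i-J$ against it, and affinity $\theta_i=\ln(F_i/G_i)>0$. With $\theta=\sum_i\theta_i$,
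$$\sigma=J\theta,\quad \sigma_X^{(2)}=J(\theta_2+\theta_4),\quad K_X=2(F_1+G_3),\quad K_Y=2(F_2+G_4).\tag{4}$$

### A. Resets of the hidden bit

The probability of a record factorizes at renewal events [6]. The record of $X$ has none in general. We create them by adding null events, as in uniformization [14], with rates chosen so that the memory of $y$ is erased.

Let $\lambda_x$ be the larger root of
$$(\lambda-R_{x0})(\lambda-R_{x1})=b_{x0}b_{x1}.\tag{5}$$
It exceeds both $R_{x0}$ and $R_{x1}$. In the state $(x,y)$ we add events at rate $\lambda_x-R_{xy}$ that leave the state unchanged. The total event rate is then $\lambda_x$, whatever the value of $y$. Given the trajectory of $Z$, the null events have the same law in both directions of time. The extended trajectory therefore still has relative entropy $\sigma t$ with respect to its reversal.

A *reset* is either a null event or a flip of $Y$. At fixed $x$, the fluxes of resets from $y$ to $y'$ form a positive $2\times2$ matrix, whose determinant vanishes by (5). Its entries are therefore
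$$u_{xy}\,v_{xy'}/g_x ,\tag{6}$$
where the $u_{xy}$ are the row sums, the $v_{xy'}$ are the column sums and $g_x$ is the total.

By (6), a reset can be viewed as an instantaneous passage through a hub ${\rm H}_x$, with flux $u_{xy}$ from $(x,y)$ to the hub and flux $v_{xy}$ back. The square becomes a ring made of two *branches*,
$${\rm H}_0\;-\;(0,y)\;-\;(1,y)\;-\;{\rm H}_1,\qquad y=0,1 .$$
The current $J$ flows to the right on all three edges of branch 0, and to the left on those of branch 1. Each of the six affinities, taken along the current, is thus positive. By (6), the two affinities at ${\rm H}_0$ add up to $\theta_4$, and the two at ${\rm H}_1$ add up to $\theta_2$. The total affinities $\Theta_y$ of the branches satisfy
$$\Theta_0+\Theta_1=\theta,\qquad\Theta_0\le\theta_1+\theta_2+\theta_4 .\tag{7}$$

The resets cut $[0,t]$ into *blocks*, during each of which $y$ is constant. A block is a walk on branch $y$. It starts at a hub unless it is the first block, it ends at a hub unless it is the last, and it meets no hub in between. Its *shape* $\omega$ is this walk with the label $y$ and the times removed. We write $\bar\omega$ for the reversed shape.

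Let $P_y(\omega)$ be the product of the fluxes along the walk $\omega$ on branch $y$, divided by the product of the stationary probabilities at its intermediate vertices. For a walk with no step, put $P_y(\omega)=p(x,y)$. By (6), the density of an extended trajectory is
$$e^{-\int_0^t\lambda_{X_s}ds}\ \prod_{\rm resets}\frac1{g_x}\ \prod_{{\rm blocks}\ j}P_{y_j}(\omega_j).\tag{8}$$
The density of its reversal is the same expression with each $\omega_j$ replaced by $\bar\omega_j$.

By stationarity, the mean number of blocks of shape $\omega$ and label $y$ is $\tau(\omega)P_y(\omega)$. Here $\tau(\omega)$ is the integral of the block's survival factor $e^{-\int\lambda_{X_s}ds}$ over all placements of its events in $[0,t]$. It does not depend on $y$, and reflection of the window gives $\tau(\bar\omega)=\tau(\omega)$.

### B. Irreversibility lost with the hidden bit

Let the record $O$ consist of the trajectory of $X$ and the times of the resets. Data processing gives
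$$t\,(\sigma-s_X)\ge L\equiv\sigma t-\mathcal D(\mathcal P_O\|\mathcal P_O^R).\tag{9}$$
By (8), the labels of the blocks are independent given $O$. Their weights are $P_y(\omega_j)$ under $\mathcal P$ and $P_y(\bar\omega_j)$ under $\mathcal P^R$. With $P=P_0+P_1$, the chain rule yields
$$L=\sum_\omega\tau(\omega)\sum_yP_y(\omega)\ln\frac{P_y(\omega)/P(\omega)}{P_y(\bar\omega)/P(\bar\omega)} .$$
Each shape makes a non-negative contribution. A shape that ends where it starts has $P_y(\bar\omega)=P_y(\omega)$ and contributes zero. Pairing the other shapes with their reversals, we get
$$L=\sum_{\omega\to}\tau(\omega)\,\ell(\omega),\qquad \ell(\omega)\equiv\sum_y\psi\big(P_y(\omega),P_y(\bar\omega)\big)-\psi\big(P(\omega),P(\bar\omega)\big),\tag{10}$$
where the sum runs over the shapes that end to the right of their start.

For such a shape, let
$$\delta_y\equiv|P_y(\omega)-P_y(\bar\omega)|,\qquad\Phi_y\equiv\left|\ln\frac{P_y(\omega)}{P_y(\bar\omega)}\right| .$$
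The quantities inside the absolute values are positive for $y=0$ and negative for $y=1$. The number $\Phi_y$ is the sum of the affinities of the edges of branch $y$ that lie between the two ends of $\omega$.

We now use the logarithmic mean as an edge conductance, as in Ref. [15]:
$$m(F,G)=\frac{F-G}{\ln(F/G)}=\int_0^1F^sG^{1-s}\,ds .$$
It is concave and homogeneous, hence superadditive, and $\psi=(F-G)^2/m$. Therefore
$$\ell\ge\delta_0\Phi_0+\delta_1\Phi_1-\frac{(\delta_0-\delta_1)^2}{\delta_0/\Phi_0+\delta_1/\Phi_1}=\frac{(\Phi_0+\Phi_1)^2}{\Phi_0/\delta_0+\Phi_1/\delta_1}.\tag{11}$$

To compare $\delta_0$ with $\delta_1$, fix a branch and drop the index $y$. Let $F$ and $G$ be the rightward and leftward fluxes on its middle edge, and let $j=\pm J$ be its rightward current. Then
$$v_0-u_0=F-G=u_1-v_1=j,\qquad p_0\lambda_0=F+u_0,\qquad p_1\lambda_1=G+u_1 .$$
For a single step to the right, $P_y(\omega)-P_y(\bar\omega)=j$. For the three longer monotone walks, this difference is
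$$\frac{v_0F-u_0G}{p_0}=j\lambda_0,\qquad\frac{Fu_1-Gv_1}{p_1}=j\lambda_1,\qquad\frac{v_0Fu_1-u_0Gv_1}{p_0p_1}=j(\lambda_0\lambda_1-c_y).$$
Every other shape in (10) is one of these six walks with additional round trips on the middle edge. Each round trip multiplies both weights by $c_y$. Since $c_0\ge c_1$, all shapes obey
$$\delta_0\ge\kappa\,\delta_1,\qquad\kappa\equiv\frac{\lambda_0\lambda_1-c_0}{\lambda_0\lambda_1-c_1}\in(0,1].\tag{12}$$

The mean net number of crossings of any edge of branch 1 is $Jt$. Counting these crossings block by block, we see that $\sum\tau\delta_1=Jt$ when the sum is restricted to the shapes in (10) whose ends lie on opposite sides of that edge. We multiply by the affinity of the corresponding edge of branch $y$ and add over the three edges:
$$\sum_{\omega\to}\tau\,\delta_1\Phi_y=Jt\,\Theta_y,\qquad y=0,1 .\tag{13}$$
Equations (10)–(13) and the Cauchy–Schwarz inequality give
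$$L\ge\sum_{\omega\to}\tau\,\delta_1\frac{(\Phi_0+\Phi_1)^2}{\Phi_0/\kappa+\Phi_1}\ge\frac{Jt\,\theta^2}{\Theta_0/\kappa+\Theta_1}.$$
By (9), it follows that $s_X<\sigma$ and
$$\frac{s_X}{\sigma-s_X}\le\Big(\frac1\kappa-1\Big)\frac{\Theta_0}\theta=\frac{c_0-c_1}{\lambda_0\lambda_1-c_0}\,\frac{\Theta_0}{\theta}.\tag{14}$$

### C. Bounds in terms of the activities

It remains to eliminate the auxiliary quantities from (14). Let
$$\chi_X\equiv\frac{|c_0-c_1|}{\max(c_0,c_1)}\in[0,1),$$
and define $\chi_Y$ in the same way from the products $b_{x0}b_{x1}$. Put $k=F_2+G_4=K_Y/2$. Since $\lambda_0\lambda_1>R_{00}R_{10}$,
$$\frac{c_0}{\lambda_0\lambda_1-c_0}\le\frac{F_1G_1}{(F_1+G_4)(G_1+F_2)-F_1G_1}=\frac{F_1G_1}{G_1k+F_2F_4}.\tag{15}$$
The elementary inequalities $G_i\theta_i\le J\le F_i\theta_i$ imply
$$G_1k\,\theta_1\le J(F_2+F_4)\le F_2F_4(\theta_2+\theta_4).$$
Together with (7), this gives
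$$G_1k\,\Theta_0\le(G_1k+F_2F_4)(\theta_2+\theta_4).\tag{16}$$
By (15) and (16), the right-hand side of (14) is at most $\chi_X(F_1/k)(\theta_2+\theta_4)/\theta$. By (4), $F_1/k<K_X/K_Y$. The same argument applies to $Y$, and we arrive at our first main result.

*On the square, for all rates with $\sigma>0$ and all $t\in(0,\infty]$,*
$$\boxed{\ \frac{s_X}{\sigma-s_X}\le\chi_X\,\frac{K_X}{K_Y}\,\frac{\sigma_X^{(2)}}\sigma,\qquad\frac{s_Y}{\sigma-s_Y}\le\chi_Y\,\frac{K_Y}{K_X}\,\frac{\sigma_Y^{(2)}}\sigma\ }\tag{17}$$

In particular, the fraction of the irreversibility displayed by each bit is smaller than its share of the jumps:
$$\frac{s_X}\sigma<\frac{K_X}{K_X+K_Y},\qquad\frac{s_Y}\sigma<\frac{K_Y}{K_X+K_Y}.\tag{18}$$
Adding these inequalities shows that the MEP is positive. Multiplying the two bounds (17) and using $\sigma^{(2)}_X\sigma^{(2)}_Y\le\sigma^2/4$, we also find $4s_Xs_Y\le(\sigma-s_X)(\sigma-s_Y)$. Thus
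$$\boxed{\ s^M>0,\qquad\sigma\,s^M\ge3\,s_Xs_Y\ }\tag{19}$$
It follows that $\min(s_X,s_Y)\le\sigma/3$.

### D. Optimality

Fix $0<\beta<\alpha<1$ and $0<r<1$, and write $\bar\alpha=1-\alpha$, and likewise for $\beta$ and $r$. For large $n$, give B the probability $n^{-2}$ and the other three states equal probabilities. The rates are then specified by the fluxes
$$J=\alpha-\beta,\qquad G_1=rn^2,\quad G_2=\bar rn^2,\quad G_3=\bar\alpha,\quad G_4=\beta .$$
Put $h(\alpha,\beta)\equiv\psi(\alpha,\beta)+\psi(1-\alpha,1-\beta)$. As $n\to\infty$,
$$\sigma\to h(\alpha,\beta),\qquad\sigma_X^{(2)}\to\psi(\alpha,\beta),\qquad K_X/K_Y\to r/\bar r .\tag{20}$$

The mean holding time tends to $1/3$ in D. It is of order $n^{-2}$ in A and C, and of order $n^{-4}$ in B. Successive departures from B are independent. They return through A or C with probabilities tending to $r$ and $\bar r$. They reach D through A or C with probabilities asymptotic to $\beta n^{-2}$ and $\bar\beta n^{-2}$. The time spent away from D therefore converges to an exponential variable of mean $2/3$, independent of the first and last few steps.

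Mark a departure from D if it begins with DABA, and an arrival at D if it ends with ABAD. The visits to D, with their marks, converge in law to a stationary two-state Markov process with unit flux in each direction. Its departures from D are marked independently with probability $r\alpha$, and its arrivals with probability $r\beta$. Time reversal exchanges $\alpha$ and $\beta$. The relative entropy of the limit process on $[0,t]$ is therefore $t\,h(r\alpha,r\beta)$.

This marked process can be read from $X$ alone. In either direction of time, the following holds on $[0,t]$ with probability tending to one.

- Every visit to D lasts longer than $1/n$, every visit to A is shorter than $1/n$, and successive visits to D are separated by a visit to B. The sojourns of $X$ at 0 that last longer than $1/n$ thus locate the visits to D, with vanishing error.
- An adjacent sojourn at 1 is shorter than $n^{-3}$ exactly when it consists of a single visit to B. This happens exactly when that end of the visit to D is marked.

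The same applies to $Y$, with A and C exchanged. Data processing and lower semicontinuity give, for finite $t$,
$$\liminf_n s_X(t)\ge h(r\alpha,r\beta),\qquad\liminf_n s_Y(t)\ge h(\bar r\bar\alpha,\bar r\bar\beta).\tag{21}$$
At any time lag, the ratio defining $M$ is at most $1/\max\{p(z),p(z')\}$, which is at most 4 unless $z=z'={\rm B}$. In that case, conditioning on the first jump bounds the ratio at unit lag by $n^2e^{-n^4}+4$. Thus $M$ stays bounded, and (3) extends (21) to $t=\infty$.

Finally let $\beta\to\alpha$, so that $h(\alpha,\beta)\sim J^2/(\alpha\bar\alpha)$ and $\sigma_X^{(2)}/\sigma\to\bar\alpha$. The lower bounds (21) become
$$\frac{s_X}{\sigma-s_X}\ge\frac r{\bar r}\,\bar\alpha,\qquad\frac{s_Y}{\sigma-s_Y}\ge\frac{\bar r}r\,\alpha .$$
Both bounds (17) are therefore saturated simultaneously in this limit, for any prescribed values of $K_X/K_Y$ and $\sigma^{(2)}_X/\sigma$. Taking $\alpha=1/2$ and varying $r$, we approach every point of the curve $\sigma s^M=3s_Xs_Y$ in the positive quadrant of the plane $(s_X/\sigma,s_Y/\sigma)$. At $r=1/2$, each of $s_X/\sigma$, $s_Y/\sigma$ and $s^M/\sigma$ tends to $1/3$.

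## IV. GENERAL BIPARTITE NETWORKS

Let $V_X$ be the set of states incident to an $X$-edge. A cycle is *visible to $X$* if two vertex-disjoint paths, possibly of length zero, connect it to $V_X$. Visibility to $Y$ is defined in the same way. A cycle is *shared* if it is visible to both. Any cycle that contains both kinds of edges is shared.

### A. Networks without a shared cycle

Add to $\Gamma$ an auxiliary vertex joined to all of $V_X$. Since $\Gamma$ is connected, the new edges all belong to one maximal 2-connected subgraph. Let $\Gamma_X$ be this subgraph without the auxiliary vertex. It contains $V_X$. The standard properties of such subgraphs and Menger's theorem [16] give two facts.

1. Each component $U$ of $\Gamma-\Gamma_X$ has exactly one neighbor $v$ in $\Gamma_X$, and every edge outside $\Gamma_X$ touches such a component.
2. A cycle of $\Gamma$ that contains an edge of $\Gamma_X$ lies in $\Gamma_X$ and is visible to $X$.

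The value of $x$ is constant on $U\cup\{v\}$. The fluxes on the edges touching $U$ balance at every state of $U$, and hence also at $v$. Reversing these fluxes therefore preserves $p$ and all escape rates. It replaces each excursion from $v$ into $U$ by its time reversal, so the rate of excursions and the law of their duration are unchanged. The stationary semi-Markov process obtained by merging $U$ into one state is then unchanged, and so is the law of $X$.

We apply this operation to $\mathcal P^R$, for every $U$. The resulting process $\mathcal P'$ has $\mathcal P'_X=\mathcal P^R_X$, and differs from $\mathcal P$ only by the reversal of the fluxes on $\Gamma_X$. Hence
$$s_X(t)\le\frac{\mathcal D(\mathcal P\|\mathcal P')}t=\sum_{e\in\Gamma_X}\psi(F_e,G_e),\tag{22}$$
and similarly for $Y$. If there is no shared cycle, fact 2 shows that an edge common to $\Gamma_X$ and $\Gamma_Y$ lies on no cycle. Such an edge carries no current. Adding the two bounds gives $s^M(t)\ge0$.

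### B. Time-scale separation

Partition the states into clusters $U_i$, and consider the generator $W=\Lambda W_{\rm f}+W_{\rm s}$ with $\Lambda\to\infty$. Here $W_{\rm f}$ and $W_{\rm s}$ are fixed generators. The fast part has no transitions between clusters and is irreducible on each $U_i$, with stationary law $\nu_i$. Let $\overline W$ be the generator on the clusters obtained by averaging the slow rates with the $\nu_i$. Denote its stationary law by $\bar p$ and its entropy production rate by $\bar\sigma$. The classical averaging theorem [17] states that, for $t>0$, $z\in U_i$ and $z'\in U_{i'}$,
$$p(z)\to\bar p(i)\nu_i(z),\qquad e^{tW}(z,z')\to e^{t\overline W}(i,i')\,\nu_{i'}(z').\tag{23}$$
In the limit, the states at distinct times are thus independent given the trajectory of the clusters.

Suppose that the distributions of $x$ under the $\nu_i$ are pairwise distinct. Fix finitely many times in $(0,t)$, and sample $X$ at $N$ distinct instants within $1/N$ of each of them. For each group of samples, select the cluster whose distribution of $x$ is closest to the empirical one. Let $\Lambda\to\infty$ and then $N\to\infty$. By (23) and the law of large numbers, the selected clusters converge in law to the averaged chain at the chosen times. Under $\mathcal P^R$ they converge to the reversed averaged chain.

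We apply data processing and lower semicontinuity, and take the supremum over the chosen times. This gives
$$\liminf_{\Lambda\to\infty}s_X(t)\ge\bar\sigma .\tag{24}$$
Since $\min_zp(z)$ stays bounded away from zero, (3) extends (24) to $t=\infty$. The same statement holds for $Y$ if the distributions of $y$ are pairwise distinct.

### C. Networks with a shared cycle

Suppose that $\Gamma$ has a shared cycle $\mathcal C$ and is not the square. We claim that there are three disjoint, connected, pairwise adjacent sets of states such that neither $x$ nor $y$ is constant on the union of any two. There are three cases.

*The cycle has only one kind of edge.* Say it has only $Y$-edges. Take two disjoint paths from $\mathcal C$ to $V_X$, each meeting $\mathcal C$ only at its first state and $V_X$ only at its last. The cycle and the paths then have a common value of $x$. Extend each path by one $X$-edge. The two new states are distinct, because they have different values of $y$. Cut $\mathcal C$ into three arcs so that the paths start in different arcs, and attach each path to its arc. Any two of these sets contain different values of $y$, and at least one of them contains an $X$-edge.

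In the other two cases $\mathcal C$ has both kinds of edges. Call a state of $\mathcal C$ a *corner* if its two cycle edges are of different kinds. The number of corners is even. It cannot be two, since the two corners would have the same $x$ and the same $y$. There are thus at least four.

*The cycle has both kinds of edges and length four.* It is then a square ABCD. Diagonals are not allowed, so $\Gamma$ has a further state E adjacent to it. By symmetry, we may take AE to be a $Y$-edge. The sets $\{{\rm A,E}\}$, $\{{\rm B}\}$ and $\{{\rm C,D}\}$ have the required property.

*The cycle has both kinds of edges and length $n\ge5$.* Label its states $z_1,\dots,z_n$ in order, and take the arcs $\{z_1,z_2\}$, $\{z_3,z_4\}$ and $\{z_5,\dots,z_n\}$. It suffices that the union of any two arcs has a corner in its interior. These interiors are
$$\{z_2,z_3\},\qquad\{z_4,\dots,z_{n-1}\},\qquad\{z_6,\dots,z_n\}\cup\{z_1\}.$$
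If four consecutive states are corners, label them $z_1,\dots,z_4$. The interiors then contain $z_2$, $z_4$ and $z_1$, respectively. Otherwise, let $z_2$ be any corner. The last two interiors each omit only four consecutive states, hence at most three corners, so each contains one. This proves the claim.

We add the remaining states one at a time to adjacent sets, and obtain a partition $U_1,U_2,U_3$ with the same property. Equality of the distributions of $x$ under $\nu_i$ and $\nu_{i'}$ is an affine condition on these laws. It does not hold identically, because $x$ is not constant on $U_i\cup U_{i'}$. The same is true for $y$. We can therefore choose strictly positive $\nu_i$ with pairwise distinct distributions of $x$ and pairwise distinct distributions of $y$.

Set $p=\nu_i/3$ on $U_i$. Between $U_i$ and $U_{i+1}$, with indices modulo 3, spread a forward flux 2 and a backward flux 1 evenly over the connecting edges. Each cluster is connected and receives as much as it emits, so a fixed flow on its internal edges balances every state. Add to this flow a flux $\Lambda$ in both directions on every internal edge.

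These fluxes define positive rates on all edges of $\Gamma$, of the form considered in Sec. IV B, with $\bar\sigma=3\ln2$. The edges between clusters contribute $3\ln2$ to (1), and the internal edges contribute $\mathcal O(1/\Lambda)$. By (24) and data processing, $s_X$, $s_Y$ and $\sigma$ all tend to $3\ln2$. Together with (19) and Sec. IV A, this proves our second main result.

*If $\Gamma$ is the square or has no shared cycle, then $s^M(t)\ge0$ for all rates and all $t\in(0,\infty]$. On every other network there is a family of rates along which, for every $t\in(0,\infty]$,*
$$\boxed{\ s_X(t)/\sigma\to1,\qquad s_Y(t)/\sigma\to1,\qquad s^M(t)/\sigma\to-1\ }\tag{25}$$

## V. APPLICATIONS

### A. Four-state sensing models

The receptor model and the double quantum dot of Ref. [11] are squares in which $Y$ can flip through several reservoirs. For trajectories of states, Sec. III applies with the rates summed over reservoirs. The thermodynamic entropy production is at least the resulting $\sigma$, by the log-sum inequality. Hence (19) remains true when it replaces $\sigma$ throughout.

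Equation (17) also gives
$$s_X/K_X\le\sigma^{(2)}_X/K_Y .\tag{26}$$
The irreversibility per observed flip is thus at most the entropy production per hidden flip. If the rates of $X$ are multiplied by $\gamma\to0$, then $K_X$ and $J$ are $\mathcal O(\gamma)$, and $\sigma_X^{(2)}\le J^2(1/G_2+1/G_4)=\mathcal O(\gamma^2)$. Therefore $s_X(t)=\mathcal O(\gamma^3)$, uniformly in $t$. For two bits, this improves on the $\mathcal O(\gamma^2)$ estimate of Ref. [11].

The restriction to trajectories of states is necessary. Suppose that the record of $Y$ identifies the reservoir of each flip, and that each reservoir acts at only one value of $x$. The record then contains the net number $N$ of crossings of edge 2. The log-likelihood ratio of the joint trajectory is $\theta N$ up to a bounded term, so $s_Y(\infty)=\sigma$, as in Refs. [4, 5]. The long-time MEP rate is then $-s_X(\infty)$, which is negative for the rates of Sec. III D with $n$ large.

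### B. A binary sensor of a cyclic signal

A negative MEP does not require feedback. Let $X$ jump autonomously on a ring of three states, with rates $k_+\ne k_-$. Then $s_X=\sigma_0\equiv(k_+-k_-)\ln(k_+/k_-)$. Let a binary sensor $Y$ switch on at rate $\Lambda q_x$ and off at rate $\Lambda(1-q_x)$, with three distinct values $q_x\in(0,1)$.

As $\Lambda\to\infty$, the $Y$-edges have bounded currents and fluxes of order $\Lambda$, so their contribution to (1) vanishes. By (23),
$$\sigma\to\sigma_0+\epsilon,\qquad\epsilon=\frac13\sum_x\big[k_+\,d(q_x\|q_{x+1})+k_-\,d(q_x\|q_{x-1})\big],$$
where $d$ is the binary relative entropy. The short-time formula of Ref. [11] gives $s^M(0^+)=\sigma-\sigma_0\to\epsilon>0$. For any fixed $t\in(0,\infty]$, however, (24) applied to $Y$ yields
$$-\sigma_0\le\liminf_{\Lambda\to\infty}s^M(t)\le\limsup_{\Lambda\to\infty}s^M(t)\le\epsilon-\sigma_0 .\tag{27}$$
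When the $q_x$ are close to each other, $\epsilon$ is arbitrarily small. A fast, weakly coupled sensor then displays all the irreversibility of its signal while adding almost no dissipation. Its MEP changes sign as the window grows.

## VI. CONCLUSIONS

We have determined on which finite bipartite networks the stationary MEP of state trajectories is non-negative for all rates and times. Apart from the networks with no cycle visible to both components, the square is the only one. There, each marginal obeys the bound (17), and the resulting trade-off (19) is optimal. On every remaining network, fast fluctuations can reveal a slow cycle to both observers, so that the same irreversibility is counted twice.

These results concern $\Delta_{\rm i}S^M(t)$ and its long-time rate. We have not determined whether its time derivative on the square is also non-negative at intermediate times.
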